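# On Variance Stabilization for Ergodic Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffusion process on the $d$-dimensional torus, with unit diffusion matrix and unknown trend $S$ in a Hölder ball of order $\beta>0$, is observed up to time $T$. For $\beta>\max(d/4,\,d/2-1)$ we construct a variance stabilizing map $\Phi$ which does not depend on $T$. The model is then asymptotically equivalent in Le Cam's sense, over the whole ball, to the observation of the signal $\Phi(S)$ in white noise of level $T^{-1/2}$. Below this exponent no such map exists, so that in the scalar case the critical smoothness is $1/4$. The boundary value $\beta=d/4$, $d\le3$, is left open. If the map may depend on $T$, it exists if and only if $\beta>d/2-1$.

*MSC:* 62B15, 62M05, 62G20

*Keywords:* ergodic diffusion, invariant density, asymptotic equivalence, variance stabilizing transformation, isometric embedding

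## 1 Introduction

Let $X^T=\{X_t,\ 0\le t\le T\}$ be a continuously recorded solution of

$$dX_t=S(X_t)\,dt+dW_t,\qquad X_0=x_0, \tag{1}$$

on the torus $\mathbf R^d/\mathbf Z^d$. The point $x_0$ is known and the trend coefficient $S(\cdot)$ is not.

**Condition $\mathcal A$.** *The trend belongs to $\Sigma=\{S:\ |S|_\beta\le R\}$, where $\beta,R>0$ are fixed and $|\cdot|_\beta$ is the Hölder–Zygmund norm.*

Under this condition the process is ergodic with invariant density $f_S(\cdot)$. The Fisher information per unit of time in the direction $h$ is

$$\mathrm I_S(h)=\int|h(x)|^2f_S(x)\,dx .$$

We write $\mathcal E_T$ for the experiment (1) with $S\in\Sigma$. Given a map $\Phi$ from $\Sigma$ into a separable Hilbert space, we write $\mathcal G_T(\Phi)$ for the experiment

$$Y=\Phi(S)+T^{-1/2}\xi,\qquad S\in\Sigma, \tag{2}$$

where $\xi$ is standard white noise. Le Cam's distance $\Delta$ is the smallest total variation error, uniform in $S$, with which each of two experiments can be obtained from the other by a Markov kernel.

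Kutoyants (2004) reviews lower bounds and efficient estimators for the invariant density and the trend of a scalar diffusion. The problems are solved one at a time, and the finest results follow Pinsker's solution for a signal in white noise. One would like to know whether the model itself is asymptotically of the form (2). For independent observations Nussbaum (1996) proved this, with $\Phi$ a multiple of the square root of the density.

For diffusions, Dalalyan and Reiß (2006, 2007) obtained equivalence with a Gaussian shift in shrinking neighbourhoods of a given trend $S_0$, with a noise that depends on $f_{S_0}$. They treat gradient trends on $\mathbf R^d$. Estimators reach their neighbourhoods when $\beta>1/2$ for $d=1$, and when $\beta>\big(d-1+\sqrt{2(d-1)^2-1}\big)/2$ for $d\ge2$. Their global approximations are mixed Gaussian or heteroskedastic. The obstacle which they name, following Delattre and Hoffmann (2002), is that no variance stabilizing transformation is known, even for $d=1$. The obvious candidate $S\sqrt{f_S}$ fails because $f_S$ moves with $S$.

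We remove this obstacle for the periodic model (1), which is the setting of Nickl and Ray (2020), and find how much smoothness is needed. Put

$$\gamma=\max(d/2-1,\,0),\qquad \beta_*=\max(d/4,\ d/2-1).$$

**Theorem 1** *Let condition $\mathcal A$ hold.*

*(a) If $\beta>\beta_*$, there exists a map $\Phi$, not depending on $T$, such that $\Delta(\mathcal E_T,\mathcal G_T(\Phi))\to0$ as $T\to\infty$. It satisfies*

$$\|\Phi(S')-\Phi(S)\|^2=(1+o(1))\,\mathrm I_S(S'-S) \tag{3}$$

*uniformly on $\Sigma$ as $S'-S\to0$ in $L^2$.*

*(b) If $\beta<\beta_*$, or if $d\ge4$ and $\beta=\beta_*$, no map $\Phi$ satisfies $\Delta(\mathcal E_T,\mathcal G_T(\Phi))\to0$.*

**Theorem 2** *Let condition $\mathcal A$ hold. Maps $\Phi_T$ with $\Delta(\mathcal E_T,\mathcal G_T(\Phi_T))\to0$ exist if and only if $\beta>d/2-1$.*

The negative statements assume no regularity of the maps. For $d\le3$ there is thus a range, $\gamma<\beta<d/4$, in which the model is globally a Gaussian shift but no single signal serves all horizons. The exponent $1/4$ is familiar from the estimation of quadratic functionals (Bickel and Ritov (1988)). Here it arises because straight segments of trends are not geodesics of the Fisher metric. The map in Theorem 1 depends on $d,\beta,R$ and is built recursively; we have no closed form for it.

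With several parameters, curvature can already prevent stabilization in a space of the same dimension (Holland (1973)). Le Cam (1985) patched local Gaussian approximations together under dimension restrictions. We embed the infinite-dimensional Fisher metric isometrically in a larger space. A paraproduct in the sense of Bony (1981) reproduces the metric up to a Hilbert–Schmidt error. The spirals of Nash (1954) remove this error. Their scales are so far apart that, at any horizon, at most one spiral is neither linear nor invisible.

Sections 2 and 3 supply the tools. Section 4 proves the lower bounds on $\beta$, and Sections 5 and 6 give the constructions.

## 2 Invariant density estimation

Take a smooth even function $\chi$, equal to 1 on $[-1,1]^d$ and to 0 outside $[-2,2]^d$. For $j\ge0$ let $K_j$ denote the kernel with Fourier coefficients $\chi(2^{-j}k)$, and also convolution with it. Put $K_{-1}=0$, $D_j=K_j-K_{j-1}$ and

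$$|h|_\alpha=\sup_{j\ge0}2^{j\alpha}\|D_jh\|_\infty,\qquad \alpha\in\mathbf R .$$

The norms of $L^2$ and of the Sobolev space $H^s$ are $\|\cdot\|$ and $\|\cdot\|_s$. Let $\Pi_m$ be the projection on the frequencies $|k|_\infty\le m$, and let $\mathcal V_k$ be the range of $\Pi_{2^k}$. We write $L=\log T$. Constants in $\lesssim$ do not depend on $T$, on $x_0$ or on the trends.

We use the following standard facts (Bahouri, Chemin and Danchin (2011), Chapter 2).

- Multiplication by a function with finite norm $|\cdot|_\alpha$, $\alpha>0$, is bounded for $|\cdot|_\alpha$, and for $\|\cdot\|_s$ and $|\cdot|_s$ when $|s|<\alpha$.
- The operator $\Gamma=2(\nabla^2)^{-1}\operatorname{div}$ gains one derivative in both scales.
- The supremum of a trigonometric polynomial of degree $m$ is at most twice its maximum over a grid of $O(m^d)$ points.

The set $\Sigma$ is convex, and compact for each norm $|\cdot|_\alpha$ with $\alpha<\beta$. On $\Sigma$ these norms all give the topology of convergence of Fourier coefficients.

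Since the trends are uniformly bounded, the transition densities satisfy $p_t\lesssim\max(t^{-d/2},1)$ and $p_1\ge2c$ for some $c>0$ (Aronson (1968)). We keep this constant $c$ throughout. It follows that $2c\le f_S\lesssim1$ and that the process mixes exponentially in the supremum norm.

**Lemma 1** *We have $|f_S|_{\beta+1}\lesssim1$. There are linear operators $\dot f_S:H^{-r}\to H^{1-r}$, $0\le r<\beta+1$, bounded and norm continuous in $S\in\Sigma$, such that for $S,S'\in\Sigma$, $h=S'-S$ and $0<\eta<1$*

$$\|f_{S'}-f_S\|_\infty\lesssim|h|_{\eta-1},\qquad \|f_{S'}-f_S-\dot f_Sh\|\lesssim\|h\|_\infty|h|_{\eta-1}.$$

*Proof.* Stationarity means that $f_S=1+\Gamma(Sf_S)$. Iterating this identity gives the first bound.

The operator $u\mapsto\Gamma(Su)$ is compact and norm continuous in $S$, both on the continuous functions and on $H^s$ for $-\beta<s\le1$. By iteration, any fixed point lies in $H^1$. It has mean zero and solves the stationary Fokker–Planck equation. The solutions of that equation are the multiples of $f_S$ (Bensoussan, Lions and Papanicolaou (1978), Chapter 3), so the fixed point is zero.

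By the Fredholm alternative and the compactness of $\Sigma$, the map $u\mapsto u-\Gamma(Su)$ has an inverse $R_S$ on these spaces, uniformly bounded and continuous in $S$. Put $\dot f_Sh=R_S\Gamma(hf_S)$. The assertions now follow from the identity $f_{S'}-f_S=R_S\Gamma(hf_{S'})$. □

**Lemma 2** *Let $\nu>\gamma$, let $\psi$ be a measurable function with $|\psi|\le1$, and let $I\subset[0,T]$ be an interval of length $\tau\ge2^{2k\nu}$. With $\mathbf P_S$-probability $1-O(T^{-1})$,*

$$\Big\|\frac1\tau\int_IK_k(\cdot-X_t)\psi(X_t)\,dt-K_k(\psi f_S)\Big\|_\infty\lesssim \frac{L\,2^{k\nu}}{\sqrt\tau}.$$

*Proof.* Fix $x$ and put $F=K_k(x-\cdot)\psi$. Then $\int|F|\lesssim1$ and

$$\sup_y\mathbf E_y\int_0^1|F(X_t)|\,dt\lesssim\int_0^1\min(2^{kd},t^{-d/2})\,dt\lesssim A:=2^{2k\nu}.$$

Cut $I$ into unit intervals $I_i$, the last possibly shorter, and put $\zeta_i=\int_{I_i}F(X_t)dt$. Kac's moment formula gives $\mathbf E|\zeta_i|^q\le q!(CA)^q$, which controls the first and the last term.

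For the other terms, condition on the past up to the beginning of $I_{i-1}$. Since $p_t$ is bounded for $t\ge1$, the conditional moments are at most $Cq!(CA)^{q-1}$. The conditionally centred terms are martingale differences along even $i$ and along odd $i$. Bernstein's inequality bounds their sum by $C(\sqrt{A\tau L}+AL)$.

The conditional means are the values, along the unit-time skeleton, of a bounded function with stationary mean $\int Ff_S$. By Hoeffding's inequality for Doeblin chains (Glynn and Ormoneit (2002)), their sum deviates by at most $C\sqrt{\tau L}$.

Increasing $C$ makes the failure probabilities smaller than any given power of $T$. A union bound over a grid of points $x$ finishes the proof. □

If $g\in\mathcal V_{k-1}$, then $K_k|g|^2=|g|^2$. On the event of Lemma 2 with $\psi=1$ we therefore have

$$\Big|\frac1\tau\int_I|g(X_t)|^2dt-\mathrm I_S(g)\Big|\lesssim\frac{L\,2^{k\nu}}{\sqrt\tau}\,\|g\|^2\qquad\text{for all } g\in\mathcal V_{k-1}. \tag{4}$$

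Suppose now that $\beta>\gamma$. Fix $\eta$ with $0<4\eta<\min(\beta-\gamma,1)$, define $n$ by $\sqrt T=n^{\beta+\gamma+1}$, and put

$$\mathcal U(S_0)=\{S\in\Sigma:\ |S-S_0|_{-1}\le n^{\eta-\beta-1}\}.$$

Let $S\in\mathcal U(S_0)$ and $h=S-S_0$. Treating $2^j\le n$ and $2^j>n$ separately, and using Lemma 1, we get

$$\|h\|_\infty\lesssim|h|_\eta\lesssim n^{2\eta-\beta},\qquad \|f_S-f_{S_0}\|_\infty+\|h\|_{-1}\lesssim|h|_{\eta-1}\lesssim n^{2\eta-\beta-1}. \tag{5}$$

**Lemma 3** *Let $\beta>\gamma$. Suppose that we observe either $X^{T/2}$, or the real Fourier coefficients of $S$ with independent centred Gaussian errors of variance $O(T^{-1})$. In both cases there is an estimator $\hat S$, with finitely many values in $\Sigma$, such that $\inf_S\mathbf P_S\{S\in\mathcal U(\hat S)\}\to1$.*

*Proof.* Let $2^J\asymp n$. The bounds below hold with probability tending to one, uniformly in $S$.

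In the Gaussian case, apply $K_J$ to the data. The block $D_j$ of the noise is $O(L2^{jd/2}T^{-1/2})$ in the supremum norm and vanishes for $j>J+1$. The total error in $|\cdot|_{-1}$ is thus $O(Ln^{-\beta-1})$. Take the nearest point of a sufficiently fine finite net of $\Sigma$.

In the diffusion case, put

$$\hat f=\frac2T\int_0^{T/2}K_J(\cdot-X_t)\,dt,\qquad \hat b=\frac2T\int_0^{T/2}K_J(\cdot-X_t)\,dX_t .$$

By (4), the block $D_j$ of the martingale part of $\hat b$ has quadratic variation $O(2^{jd}/T)$ at each point. By the exponential martingale inequality it obeys the same bound as the Gaussian noise. Lemma 2 with $\nu=\gamma+\eta/2$ controls $\hat f$ and the remaining part of $\hat b$. Hence

$$\|\hat f-f_S\|_\infty+|\hat b-Sf_S|_{-1}\lesssim Ln^{\eta/2-\beta-1}.$$

Let $\hat S$ minimize the left side over a sufficiently fine finite net. The conclusion follows from

$$\hat S-S=f_S^{-1}\big[\hat Sf_{\hat S}-Sf_S-\hat S(f_{\hat S}-f_S)\big]. \qquad\square$$

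## 3 Local equivalence

For a positive quadratic form $q(h)=\|Ah\|^2$ on $L^2$, let $\mathcal L_T(q)$ be the linear experiment $AS+T^{-1/2}\xi$. Up to equivalence it depends only on $q$.

We need a local approximation at lower smoothness than that of Dalalyan and Reiß. We combine their device of stopping the observations and completing them by independent noise with the triangular whitening which Reiß (2008) used for random designs.

**Lemma 4** *Let $0=P_{-1}\le P_0\le\dots\le P_{m-1}=\mathrm{Id}$ be orthogonal projections, and let $E$ be symmetric with $\|E\|\le1/(8m^2)$. There is an operator $U$, preserving the range of every $P_k$, such that*

$$(\mathrm{Id}-U)^*(\mathrm{Id}-U)=\mathrm{Id}-E,\qquad \|UP_k\|\le2m\|P_kEP_k\|.$$

*Proof.* Put $\mathcal T(A)=\frac12\sum_k(P_k+P_{k-1})A(P_k-P_{k-1})$. Then $\|\mathcal T(A)\|\le m\|A\|$ and $\mathcal T(A)P_k=\mathcal T(P_kAP_k)$. For symmetric $A$ we have $\mathcal T(A)+\mathcal T(A)^*=A$.

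The map $U\mapsto\mathcal T(E+U^*U)$ is a contraction of the ball $\|U\|\le1/(4m)$. Its fixed point gives the factorization, and it satisfies $\|UP_k\|\le m\|P_kEP_k\|+\|UP_k\|/4$. □

**Proposition 1** *Let $\beta>\gamma$. On $\mathcal U(S_0)$, the distance between $\mathcal E_T$ and $\mathcal L_T(\mathrm I_{S_0})$ tends to zero, uniformly in $S_0\in\Sigma$ and $x_0$. The same is true of $\mathcal E_{T/2}$ and $\mathcal L_{T/2}(\mathrm I_{S_0})$.*

*Proof.* The two cases are identical, and we treat the first. Write $\|g\|_\circ^2=\mathrm I_{S_0}(g)$, let $P_k$ be the projection on $\mathcal V_k$ for this norm, with $P_{-1}=0$, and put $\nu=\gamma+2\eta$.

*Construction.* Starting at time 0, take consecutive intervals $I_j$ of lengths $\tau_j=2^{-j-1}T$. Let $k_j\ge0$ be the largest integer with $2^{k_j\nu}\le\sqrt{\tau_j}/L^6$. Stop at the first index $J$ for which there is none, and put $k_J=-1$. Both $J$ and the $k_j$ are $O(L)$.

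For $j<J$ define an operator $G_j$ on $\mathcal V_{k_j}$ by

$$\langle G_jg,g\rangle_\circ=\frac1{\tau_j}\int_{I_j'}|g(X_t)|^2dt .$$

Here $I_j'$ is $I_j$, stopped if the norm of the accumulated operator reaches 2. Choose $C_j$ with $C_j^*C_j=2\,\mathrm{Id}-G_j$. We take $C_j=\mathrm{Id}-U_j$ from Lemma 4 when that lemma applies, and the symmetric square root otherwise.

For $h\in L^2$ put

$$g_0=h,\qquad \tilde g_j=P_{k_j}g_j,\qquad g_{j+1}=C_j\tilde g_j .$$

Let $w_t(h)=\tilde g_j(X_t)$ for $t\in I_j'$, $j<J$, and $w_t(h)=0$ at all other times. Let $b(h)=\big(\sqrt{2\tau_j}\,(g_j-\tilde g_j)\big)_{j\le J}$. The process $w(h)$ is predictable, both $w$ and $b$ are linear in $h$, and a telescoping sum gives

$$\int_0^T|w_t(h)|^2dt+\|b(h)\|_\circ^2=T\|h\|_\circ^2. \tag{6}$$

With an independent white noise $\xi'$ define

$$Z(h)=\int_0^Tw_t(h)\cdot\big(dX_t-S_0(X_t)dt\big)+\langle b(h),\xi'\rangle_\circ .$$

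By (6), the variable $\exp\{Z(h)-T\|h\|_\circ^2/2\}$ has mean one under $\mathbf P_{S_0}$ for every $h$. Hence $Z$ is exactly a centred Gaussian process with variance $T\|h\|_\circ^2$.

Let $\mathbf Q_h$ be the measure with this exponential as its density. The statistic $Z$ is sufficient for $(\mathbf Q_h)$, so this family is equivalent to $\mathcal L_T(\mathrm I_{S_0})$. The two kernels are the map to $Z$ and the conditional law given $Z$. Both can be taken measurable in $x_0$.

For $h=S-S_0$, we have under $\mathbf P_S$

$$\log\frac{d\mathbf Q_h}{d\mathbf P_S}=\int_0^T\big(w_t(h)-h(X_t)\big)\cdot dW_t+\langle b(h),\xi'\rangle_\circ-\frac{\mathcal D}2,$$

where $\mathcal D=\int_0^T|w_t(h)-h(X_t)|^2dt+\|b(h)\|_\circ^2$. It is enough to show that $\mathcal D\to0$ in probability, uniformly. The likelihood ratio then tends to one, and the total variation distance tends to zero.

*Estimate of $\mathcal D$.* Put

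$$a_k=n^\nu+2^{k\nu},\qquad \mathcal N(g)=\sum_{k\ge0}a_k\|(P_k-P_{k-1})g\|_\circ,\qquad \omega=Ln^{\gamma+4\eta-\beta}.$$

By (5), the uniform distance from $h$ to $\mathcal V_k$ is $O(\min(n^{2\eta-\beta},2^{-k\beta}))$. This distance is $O(\omega2^{-k\nu})$, and summing the first bound gives $\mathcal N(h)\lesssim\omega$.

Also $\|f_S-f_{S_0}\|_\infty\lesssim n^\nu/\sqrt T$. By (4), with probability $1-O(L^2/T)$ no interval is stopped and

$$\|P_k(G_j-\mathrm{Id})P_k\|\lesssim\min\big(L^{-5},\,La_k\tau_j^{-1/2}\big),\qquad k\le k_j,\quad j<J.$$

On this event Lemma 4 applies and gives $\|U_jP_k\|\lesssim\min(L^{-4},L^2a_k\tau_j^{-1/2})$. Since $U_j$ preserves each $\mathcal V_k$, we have $\mathcal N(U_jg)\lesssim L^{-3}\mathcal N(g)$. Therefore $\mathcal N(g_j)\lesssim\omega$ for all $j\le J$, and

$$\|g_j-\tilde g_j\|_\circ\lesssim L^6\omega\,\tau_j^{-1/2},\qquad \|g_{j+1}-\tilde g_j\|_\circ\lesssim L^2\omega\,\tau_j^{-1/2}.$$

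A geometric sum gives $\|\tilde g_j-h\|_\circ\lesssim L^6\omega\tau_j^{-1/2}$.

Choose $h_j\in\mathcal V_{k_j}$ with $\|h-h_j\|_\infty\lesssim L^6\omega\tau_j^{-1/2}$, and apply the bound $\|G_j\|\le2$ to $h_j-\tilde g_j$. This shows that $I_j$ contributes $O(L^{12}\omega^2)$ to $\mathcal D$. The unused final interval has length $O(L^{12})$ and contributes no more. Thus $\mathcal D\lesssim L^{13}\omega^2\to0$. □

## 4 Lower bounds

**Lemma 5** *Suppose that $\Delta(\mathcal E_T,\mathcal G_T(\Phi_T))\to0$. If $S,S'\in\Sigma$ vary along a sequence $T\to\infty$ and $T\,\mathrm I_S(S'-S)\to v^2<\infty$, then $\sqrt T\|\Phi_T(S')-\Phi_T(S)\|\to v$.*

*If $\Phi_T=\Phi$ for all $T$, then (3) holds, and every smooth finite-dimensional curve in $\Sigma$ satisfies*

$$\|\Phi(S_1)-\Phi(S_0)\|^2\le\int_0^1\mathrm I_{S_t}(\dot S_t)\,dt. \tag{7}$$

*Proof.* Put $h=S'-S$. By compactness $\|h\|_\infty\to0$. Mixing gives

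$$\mathbf E_S\Big(\int_0^T|h(X_t)|^2dt-T\,\mathrm I_S(h)\Big)^2\lesssim\|h\|_\infty^4+T\|h\|^2\|h\|_\infty^2\to0 .$$

By the martingale central limit theorem, the log-likelihood ratio is asymptotically normal with mean $-v^2/2$ and variance $v^2$. The total variation distance between $\mathbf P_S$ and $\mathbf P_{S'}$ thus tends to that between two unit normal laws whose means differ by $v$. In $\mathcal G_T(\Phi_T)$ the corresponding distance differs by at most $2\Delta$. This proves the first assertion.

Taking $T=1/\mathrm I_S(h)$ gives (3). Subdividing the curve and using the Cauchy–Schwarz inequality gives (7). □

Both lower bounds use the following trends. Let $m$ be even, and divide the half $\{0<x_1<1/2\}$ of the torus into $N=m^d/2$ cubes of side $1/m$ with corners $x^{(i)}$. Take a smooth $\psi$, supported inside the unit cube, with $\|\nabla\psi\|=1$. Put

$$h_z(x)=\sqrt2\,\varepsilon\sum_{i=1}^Nz_i\,(\nabla\psi)\big(m(x-x^{(i)})\big),\qquad z\in\mathbf R^N .$$

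Then $h_z=\nabla V_z$ for a potential $V_z$, and

$$\|h_z\|^2=\frac{\varepsilon^2|z|^2}N,\qquad |h_z|_\beta\lesssim\varepsilon m^\beta|z|_\infty,\qquad |h_z|_{-1}+\|V_z\|_\infty\lesssim\frac{\varepsilon|z|_\infty}m .$$

Recall that the invariant density of the trend $\nabla V$ is proportional to $e^{2V}$.

**Proposition 2** *If $\gamma<\beta<d/4$, no map $\Phi$ satisfies $\Delta(\mathcal E_T,\mathcal G_T(\Phi))\to0$.*

*Proof.* Suppose that $\Phi$ does. Take $\varepsilon=m^{-\beta}(\log m)^{-2}$ and $T=N/(2\varepsilon^2)$, and let $m\to\infty$. The assumption forces $d\le3$ and $\beta<1$. Hence

$$m^{-\beta-1}=o(\varepsilon^2),\qquad \sqrt N=o(N\varepsilon^2). \tag{8}$$

Let $z$ be standard normal in $\mathbf R^N$, and let $\bar z$ be $z$ with its coordinates clipped at $\pm\log m$. Then $\mathbf P\{\bar z\ne z\}\to0$. Since $n\lesssim m(\log m)^4$, we have $h_{\bar z}\in\mathcal U(0)$ for large $m$. Put

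$$\theta(z)=\sqrt T\,\big(\Phi(h_{\bar z})-\mathbf E\,\Phi(h_{\bar z})\big).$$

By (7) for segments and by (8), the squared Lipschitz constant of $\theta$ is at most $(1+o(\varepsilon^2))/2$.

*A shortcut.* Let $z'$ be an independent copy of $z$, and put $g=h_{\bar z'}-h_{\bar z}$ and $u(x)=-\sin(2\pi x_1)$. Consider the curve

$$S_t=h_{\bar z}+tg+\lambda t(1-t)\nabla u,\qquad \lambda=\lambda_0\varepsilon^2 .$$

It lies in $\Sigma$ for large $m$, and $f_{S_t}=1+2\lambda t(1-t)u+o(\varepsilon^2)$ uniformly.

We have $\mathbf E\|g\|^2\le2\varepsilon^2$ and $\mathbf E\int|g|^2u=-(4/\pi+o(1))\varepsilon^2$. Because $\int_0^1(1-2t)dt=0$, the cross term between $g$ and $\nabla u$ in (7) has expectation $O(\varepsilon^5)$. Consequently

$$\mathbf E\|\Phi(h_{\bar z'})-\Phi(h_{\bar z})\|^2\le2\varepsilon^2-\frac4{3\pi}\lambda\varepsilon^2+C\lambda^2+o(\varepsilon^4).$$

For small fixed $\lambda_0$ this gives, with some $c_1>0$,

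$$\mathbf E\|\theta\|^2\le\tfrac N2(1-c_1\varepsilon^2). \tag{9}$$

*Loss of information.* Write $\theta=Az+\zeta(z)$, where $\zeta$ collects the Hermite terms of degree at least two. Define $\kappa$ by $\|A\|_{HS}^2=\frac N2(1-\kappa)$. By (9), $\kappa\ge c_1\varepsilon^2$. The Hermite expansion and the Lipschitz bound give

$$\|A\|_{HS}^2+2\,\mathbf E\|\zeta\|^2\le\mathbf E\|\nabla\theta\|_{HS}^2\le\tfrac N2(1+o(\varepsilon^2)).$$

Hence $\mathbf E\|\zeta\|^2\le\frac N4(\kappa+o(\varepsilon^2))$.

After rescaling and translation, the observation is $Y=\theta+\xi$. Let $\mathbf Q$ be the centred Gaussian law with covariance $\mathrm{Id}+AA^*$, and put $M=(\mathrm{Id}+AA^*)^{-1}$. The log-density of $Y$ given $z$ with respect to $\mathbf Q$, evaluated at $Y$, equals

$$\imath=\tfrac12\log\det(\mathrm{Id}+A^*A)+\tfrac12\langle\theta,M\theta\rangle+\langle M\theta,\xi\rangle-\tfrac12\langle\xi,(\mathrm{Id}-M)\xi\rangle .$$

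Its variance is $O(N)$. For the second term this follows from the Gaussian Poincaré inequality, for the third from (9), and for the last from the fact that $\mathrm{Id}-M$ has rank at most $N$.

Moreover $\mathbf E\langle\theta,M\theta\rangle\le\operatorname{tr}(\mathrm{Id}-M)+\mathbf E\|\zeta\|^2$. With $H=\frac N2\log\frac32$, concavity of the logarithm yields

$$\mathbf E\,\imath\le\frac N2\log\Big(1+\frac{1-\kappa}2\Big)+\frac N8\big(\kappa+o(\varepsilon^2)\big)\le H-\frac{N\kappa}{24}+o(N\varepsilon^2).$$

Thus $\mathbf E\,\imath\le H-3G$, where $G$ is a fixed positive multiple of $N\varepsilon^2$. By (8), $\mathbf P\{\imath>H-2G\}\to0$.

*Contradiction.* By the assumed equivalence and Proposition 1, some kernel turns $Y$ into a vector $y\in\mathbf R^N$ such that $(z,y)$ is within $o(1)$ in total variation of $(z,\,z/\sqrt2+\xi'')$. Here $\xi''$ is standard normal and independent of $z$.

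Let $\jmath(z,y)=\log[p(y|z)/p(y)]$ be the information density of the latter pair. It has mean $H$ and variance $O(N)$, so $\mathbf P\{\jmath(z,y)\ge H-G\}\to1$.

For every fixed $y$, however, $\mathbf E_z\,e^{\jmath(z,y)}=1$. We now argue as in the information spectrum converse of Verdú and Han (1994). Changing the law of $Y$ to $\mathbf Q$ and using Markov's inequality gives

$$\mathbf P\{\jmath(z,y)\ge H-G\}\le\mathbf P\{\imath>H-2G\}+e^{H-2G}e^{-(H-G)}\to0 . \qquad\square$$

**Proposition 3** *If $0<\beta\le d/2-1$, no maps $\Phi_T$ satisfy $\Delta(\mathcal E_T,\mathcal G_T(\Phi_T))\to0$.*

*Proof.* As in Brown and Zhang (1998), we compare Bayes risks on a hypercube. Fix a small $\kappa>0$. Take $T=\kappa m^{d-2}$, $\varepsilon=c_2m^{1-d/2}$ and $z$ uniform on $\{-1,1\}^N$, where $c_2$ is so small that $h_z\in\Sigma$. Put $v=\varepsilon\sqrt T=c_2\sqrt\kappa$ and $p=\kappa^{1/4}$. The statistician names a vector $y\in\mathbf R^N$ with at most $pN$ nonzero entries and wins if $\langle y,z\rangle>0$.

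*The diffusion.* Take $y_i=\int_0^T(\nabla\psi)(m(X_t-x^{(i)}))\cdot dX_t$, which vanishes unless cube $i$ is visited. In time $m^{-2}$ the path visits $O(1)$ cubes on average, so in total it visits $O(\kappa N)$ on average. The sparsity requirement therefore fails with probability $O(\kappa^{3/4})$, and in that case we name $y=0$.

As in Lemma 5, $\sqrt2\varepsilon\langle y,z\rangle=\int_0^T h_z(X_t)\cdot dX_t$ is asymptotically normal with mean and variance $v^2$. For small $\kappa$ the probability of winning is at least

$$\tfrac12+\tfrac v3-C\kappa^{3/4}-o(1). \tag{10}$$

*An equivalent shift.* Put $\theta_z=\sqrt T(\Phi_T(h_z)-\Phi_T(0))$. By Lemma 5, uniformly in $z$ and $z'$,

$$\langle\theta_z,\theta_{z'}\rangle=v^2\langle z,z'\rangle/N+o(1).$$

Let $W_k$ be the squared norm of the Walsh component of $\theta$ of degree $k$. Averaging over pairs with correlation $\varrho=0,\frac12,1$ gives $\sum_k\varrho^kW_k=\varrho v^2+o(1)$. Hence $\sum_{k\ne1}W_k\to0$, that is, $\theta_z=\sum_iz_iA_i+o(1)$ in mean square.

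Let $z^I$ be $z$ with its signs reversed on a set $I$. Comparing $\theta_z$ with $\theta_{z^I}$ gives $\sum_{i\in I}\|A_i\|^2\le v^2|I|/N+o(1)$, uniformly in $I$.

Consider any decision rule, and let $I$ be the support of its output $y$. Let $\mathbf P_0$ be the law under which $Y$ is pure noise and $z$ is independent of $(Y,y)$. Put $\ell_z=\langle\theta_z,Y\rangle-\|\theta_z\|^2/2$. The map $z\mapsto z^I$ preserves $\mathbf P_0$ and reverses the sign of $\langle y,z\rangle$. Since $\mathbf E_0e^{2\ell_z}$ is bounded,

$$2\mathbf P\{\text{win}\}-1\le\mathbf E_0\big|e^{\ell_z}-e^{\ell_{z^I}}\big|\le C\Big(\mathbf E_0\sum_{i\in I}\langle A_i,Y\rangle^2\Big)^{1/2}+o(1).$$

Apply the inequality $x^2\le p^{-1/2}+p^{1/2}x^4$ to the standardized variables $\langle A_i,Y\rangle$. It bounds the last expectation by $4v^2\sqrt p+o(1)$. The probability of winning is thus at most $\frac12+Cv\kappa^{1/16}+o(1)$. For small $\kappa$ this contradicts (10). □

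Propositions 2 and 3 prove Theorem 1(b) and the necessity in Theorem 2.

## 5 Asymptotically stabilizing maps

From now on $\beta>\gamma$. Put $a_S=\sqrt{f_S-c}$ and $\dot a_Sh=\dot f_Sh/(2a_S)$, so that

$$\mathrm I_S(h)=c\|h\|^2+\|a_Sh\|^2 .$$

The bounds of Lemma 1 also hold for $a_S$ and $\dot a_S$. In place of the product $a_SS$ we use the paraproduct

$$B(S)=\sum_{j\ge0}(K_ja_S)\,D_jS .$$

Its derivative is $h\mapsto a_Sh+M_Sh$, where

$$M_Sh=\sum_{j\ge0}K_j(\dot a_Sh)\,D_jS-\sum_{i>j\ge0}(D_ia_S)\,D_jh .$$

**Lemma 6** *Let $r>0$, $0\le r'<\beta$ and $r+r'<\beta+1$. The operators $M_S:H^{-r}\to H^{r'}$ are bounded and norm continuous in $S\in\Sigma$. For $h=S'-S$,*

$$\|B(S')-B(S)-a_Sh-M_Sh\|\lesssim|h|_\eta\,|h|_{\eta-1}. \tag{11}$$

*Proof.* A term of the first sum has frequencies $O(2^j)$, and a term of the second has frequencies $O(2^i)$. By Lemma 1, their $H^{r'}$ norms are at most constant multiples of

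$$2^{j(r'-\beta+\max(r-1,0))}\|h\|_{-r}\qquad\text{and}\qquad 2^{i(r'-\beta-1)+jr}\|h\|_{-r}.$$

Both series converge uniformly on $\Sigma$, and each term is norm continuous in $S$.

The function inside the norm in (11) equals

$$\sum_jK_j(a_{S'}-a_S)\,D_jh+\sum_jK_j(a_{S'}-a_S-\dot a_Sh)\,D_jS,$$

and Lemma 1 bounds both sums. □

A *spiral* is a map

$$\Psi(S)=\ell\,\rho(S)\Big(\cos\frac{\varphi(S)}\ell,\ \sin\frac{\varphi(S)}\ell\Big),\qquad \ell>0 .$$

Here $\varphi$ is a linear functional, $\rho$ is smooth with bounded derivatives and $|\rho|\le1$, and both depend on finitely many Fourier coefficients. We write $\|\varphi\|$ for the norm of $\varphi$ on $L^2$. The derivative of a spiral satisfies Nash's identity

$$|\dot\Psi_Sh|^2=\rho(S)^2\varphi(h)^2+\ell^2(\dot\rho_Sh)^2. \tag{12}$$

Fix $s>d/4$, to be specified later. Let $\Lambda$ be the positive Fourier multiplier with $\|\Lambda h\|^2=c\|h\|^2-\frac c2\|h\|_{-s}^2$, and put $Q_N=\mathrm{Id}-\Pi_N$. We call a map *elementary* if it has the form

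$$F(S)=\big(\Lambda S,\ Q_NB(S),\ \Psi_1(S),\dots,\Psi_i(S)\big).$$

Its *complexity* is the least integer $m\ge1$ such that $(\Psi_1,\dots,\Psi_i)$ depends only on $\Pi_mS$ and has second derivative bounded by $m$ on $L^2$. Its *defect* is the family of quadratic forms $\mathrm I_S(h)-\|\dot F_Sh\|^2$. When there are no spirals, the defect is

$$\frac c2\|h\|_{-s}^2+\|\Pi_N(a_Sh)\|^2-2\langle Q_N(a_Sh),Q_NM_Sh\rangle-\|Q_NM_Sh\|^2. \tag{13}$$

Hilbert–Schmidt norms of forms are always taken in $L^2$. Since $4s>d$, the form $\|h\|_{-s}^2$ is Hilbert–Schmidt. A form bounded in absolute value by $\delta\|h\|_{-s}^2$ has Hilbert–Schmidt norm $O(\delta)$.

**Proposition 4** *Let $\beta>\gamma$, and let $F_T$ be elementary maps of complexity at most $\log T$. If their defects tend to zero in Hilbert–Schmidt norm, uniformly on $\Sigma$, then $\Delta(\mathcal E_T,\mathcal G_T(F_T))\to0$.*

*Proof.* Write $F=F_T$ and $\mathcal G'=\mathcal G_{T/2}(F)$. For $S\in\mathcal U(S_0)$ and $h=S-S_0$, (5) and (11) give

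$$\sqrt T\,\|F(S)-F(S_0)-\dot F_{S_0}h\|\lesssim\sqrt T\big(|h|_\eta|h|_{\eta-1}+L^3\|h\|_{-1}^2\big)\lesssim L^3n^{\gamma+4\eta-\beta}\to0 .$$

So on $\mathcal U(S_0)$ we may replace $\mathcal G'$ by $\mathcal L_{T/2}(q)$, where $q(h)=\|\dot F_{S_0}h\|^2$.

This linear experiment consists in observing $S$ with additive Gaussian noise of covariance $2T^{-1}q^{-1}$. Both $q$ and $\mathrm I_{S_0}$ are at least $\frac c2\|h\|^2$. The total variation distance between the corresponding noises is therefore $O(\|q-\mathrm I_{S_0}\|_{HS})$. With Proposition 1, this shows that $\mathcal E_{T/2}$ and $\mathcal G'$ are asymptotically equivalent on $\mathcal U(S_0)$, uniformly in $S_0$ and in the starting point.

We pass to $\Sigma$ by the sample splitting of Nussbaum (1996). Compute the estimator $\hat S$ of Lemma 3 from the first half of the path. Apply the local kernels indexed by $(\hat S,X_{T/2})$ to the second half, or to $\mathcal G'$ for the opposite direction. This gives $\Delta(\mathcal E_T,\mathcal E_{T/2}\otimes\mathcal G')\to0$.

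The component $\Lambda S$ of $\mathcal G'$ supplies the Gaussian data of Lemma 3. The same argument then gives $\Delta(\mathcal E_{T/2}\otimes\mathcal G',\mathcal G'\otimes\mathcal G')\to0$. Finally, $\mathcal G'\otimes\mathcal G'$ is equivalent to $\mathcal G_T(F)$. □

We call a family of forms $q_S(h)=\frac c2\|h\|_{-s}^2+e_S(h)$ *admissible* if:

- the forms $e_S$ are compact on $H^{-s}$ and norm continuous in $S$;
- there is $\delta>0$ such that $q_S(h)\ge\delta\|h\|_{-s}^2$ for all $S\in\Sigma$ and all $h$.

**Lemma 7** *Let $q$ be admissible and $\epsilon>0$. There are finitely many pairs $(\rho_i,\varphi_i)$ with $\|\varphi_i\|\le\epsilon$ and the following property. For all sufficiently small $\ell_i$, the family $q_S(h)-\sum_i|\dot\Psi_{i,S}h|^2$ is admissible and has Hilbert–Schmidt norm at most $\epsilon$ throughout $\Sigma$.*

*Proof.* Fix $S_*\in\Sigma$ and put $p(h)=(1-\vartheta)q_{S_*}(\Pi_mh)$, where $0<\vartheta<1$. Then

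$$q_{S_*}(h)-p(h)=\vartheta\,q_{S_*}(\Pi_mh)+\tfrac c2\|Q_mh\|_{-s}^2+\big[e_{S_*}(h)-e_{S_*}(\Pi_mh)\big].$$

By compactness of $e_{S_*}$, the bracket tends to zero in norm on $H^{-s}$ as $m\to\infty$. Choose $\vartheta$ small and then $m$ large. The form $q_{S_*}-p$ is then bounded below by a positive multiple of $\|h\|_{-s}^2$ and has Hilbert–Schmidt norm less than $\epsilon$. Both properties hold for $q_S-p$ when $S$ is near $S_*$.

Cover $\Sigma$ by finitely many such neighbourhoods, with forms $p_l$. We may assume that they are defined by finitely many Fourier coefficients. Choose subordinate smooth functions $\rho_l$ of these coefficients with $\sum_l\rho_l^2=1$ on $\Sigma$. By convexity, both properties hold everywhere on $\Sigma$ for

$$q_S-\sum_l\rho_l(S)^2p_l=\sum_l\rho_l(S)^2(q_S-p_l).$$

Each $p_l$ is a finite sum of squares $\varphi(h)^2$. Replacing a square by $k$ copies of $\varphi(h)^2/k$ makes $\|\varphi\|$ as small as required.

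By (12), it remains to subtract $\sum_i\ell_i^2(\dot\rho_{i,S}h)^2$. This is a continuous family of nonnegative forms of finite rank, arbitrarily small on $H^{-s}$ when the $\ell_i$ are small. Subtracting it preserves admissibility. It does not increase the Hilbert–Schmidt norm, which is monotone on nonnegative forms. □

*Proof of Theorem 2.* Only sufficiency remains. Take $d/4<s<d/2$, so that $s<\beta+1$. The first two terms of (13) then form an admissible family.

Since $\beta+1>d/2$, Lemma 6 applies with some $r>d/2$ and $r'>0$. The inclusion $L^2\subset H^{-r}$ is Hilbert–Schmidt, so $\|Q_NM_S\|_{HS}\lesssim N^{-r'}$. The last two terms of (13) therefore tend to zero in Hilbert–Schmidt norm as $N\to\infty$.

Choosing $N$ large and applying Lemma 7 to the first two terms, we obtain elementary maps with arbitrarily small defect. Let $\Phi_T$ run through a sequence of these maps so slowly that its complexity is eventually at most $\log T$. Proposition 4 applies. □

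## 6 Exact stabilization

To obtain a single map we must keep $N$ fixed. Spirals can only add information, so the whole defect (13) has to be positive. This is where the condition $\beta>d/4$ is used.

*Proof of Theorem 1(a).* Since $\beta>\beta_*$, we can choose

$$d/4<s<s'<\min\big(\beta,\ (\beta+1)/2\big).$$

*The initial map.* By Lemma 6, $M_S$ maps $H^{-s'}$ boundedly into $H^{s'}$. The last three terms of (13) are thus bounded and norm continuous forms on $H^{-s'}$, and hence compact on $H^{-s}$. Moreover,

$$|\langle Q_N(a_Sh),Q_NM_Sh\rangle|\le\|Q_N(a_Sh)\|_{-s'}\|M_Sh\|_{s'}\lesssim N^{s-s'}\|h\|_{-s}^2,$$

and $\|Q_NM_Sh\|^2\lesssim N^{-2s'}\|h\|_{-s}^2$. Fix $N$ so large that (13) is at least $\frac c4\|h\|_{-s}^2$. The map $F_0(S)=(\Lambda S,Q_NB(S))$ then has an admissible defect.

*The spirals.* Apply Lemma 7 repeatedly, with $\epsilon=1,\frac12,\frac13,\dots$, each time to the defect which remains. List the resulting spirals as $\Psi_1,\Psi_2,\dots$ and put $F_i=(F_0,\Psi_1,\dots,\Psi_i)$. Then $\|\varphi_i\|\to0$. The defects of the $F_i$ are nonnegative and decreasing in $i$, so they tend to zero in Hilbert–Schmidt norm, uniformly on $\Sigma$.

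In this construction each $\ell_i$ may be taken as small as we please once $\rho_i$, $\varphi_i$ and $F_{i-1}$ are fixed. We use this freedom twice.

First, let $\rho_i$ depend on $d_i$ real Fourier coefficients and have Lipschitz constant $\lambda_i$. We require

$$\ell_i\lambda_i\sqrt{d_i}\le1/i. \tag{14}$$

Second, set $T_0=1$. Once $F_i$ is fixed, choose $T_i\ge T_{i-1}+1$ such that $\log T_i$ exceeds the complexity of $F_i$. We require

$$\ell_{i+1}\le2^{-i}T_i^{-1/2}. \tag{15}$$

Now put

$$\Phi=(F_0,\Psi_1,\Psi_2,\dots).$$

By (15) this map takes values in a Hilbert space, and it does not depend on $T$.

*Equivalence.* Let $T_{i-1}\le T<T_i$, so that $i\to\infty$ with $T$. The complexity of $F_{i-1}$ is at most $\log T$, and Proposition 4 gives

$$\Delta\big(\mathcal E_T,\mathcal G_T(F_{i-1})\big)\to0 .$$

The experiment $\mathcal G_T(F_{i-1})$ is obtained from $\mathcal G_T(\Phi)$ by discarding coordinates. For the converse we simulate the missing ones.

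The observation of $\Lambda S$ gives unbiased Gaussian estimates $\tilde S$ of the Fourier coefficients of $S$, independent and with variances at most $2/(cT)$. In place of the observation of $\Psi_i(S)$ we take $\Psi_i(\tilde S)$ plus fresh noise. In place of all later coordinates we take pure noise. The total variation error is at most

$$\sqrt T\,\mathbf E_S|\Psi_i(\tilde S)-\Psi_i(S)|+\sqrt T\sum_{l>i}\ell_l .$$

We have

$$|\Psi_i(\tilde S)-\Psi_i(S)|\le|\varphi_i(\tilde S-S)|+\ell_i|\rho_i(\tilde S)-\rho_i(S)|.$$

By (14) and (15), the error is therefore $O(\|\varphi_i\|+1/i+2^{-i})$, uniformly in $S$, and tends to zero. This proves $\Delta(\mathcal E_T,\mathcal G_T(\Phi))\to0$. Property (3) follows from Lemma 5. □
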